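# A Path-Following Infeasible Interior-Point Algorithm for Semidefinite Programming with Quasi-Linear Bit Complexity

Claude

*Autonomous unpublished manuscript*

*We consider semidefinite programs of order $n$ with $m$ independent constraints that have an optimal pair with zero duality gap and $X^*+S^*\preceq\zeta I$, for a known $\zeta\ge1$. Let $2^L$ be a known bound on $n$, $\zeta$, $1/\varepsilon$, the data, and the reciprocal of the least singular value of the constraint map. We give a deterministic algorithm that finds an $\varepsilon$-solution with $O(\sqrt n\,L)$ inexact full Nesterov–Todd (NT) steps, each on numbers of $O(\log^2 n)$ bits. Up to powers of $\log n$, its total cost is*

$$O\big((n^{3.5}+mn^{2.5}+m^{1.372}n^2)\,L\log^2L\big)$$

*bit operations. The dependence on $L$ is optimal up to the factor $\log^2L$. The earlier dimension-polynomial bounds known to us are at least quadratic in $L$. As a consequence, linear programs with $B$-bit integer data can be solved exactly in $n^{O(1)}B\log^2B$ bit operations.*

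**Keywords:** *Infeasible interior-point algorithm, Semidefinite programming, Bit complexity, Full NT step.*

## 1. Introduction

This paper deals with the semidefinite programming (SDP) problem

$$\min_{X\succeq0}\{\operatorname{Tr}(CX):\ \operatorname{Tr}(A_iX)=b_i,\ i=1,\dots,m\}\tag{P}$$

and its dual

$$\max_{S\succeq0}\Big\{b^Ty:\ \sum_{i=1}^my_iA_i+S=C\Big\},\tag{D}$$

where $C$ and the linearly independent $A_i$ are symmetric matrices of order $n$. We write $\mathcal A(X)=(\operatorname{Tr}(A_iX))_i$ and $\mathcal A^*y=\sum_iy_iA_i$. We assume throughout that there is a feasible triple $(X^*,y^*,S^*)$ with

$$\operatorname{Tr}(X^*S^*)=0,\qquad X^*+S^*\preceq\zeta I,\tag{1}$$

where $\zeta\ge1$ is known. Let $0<\varepsilon\le1/2$. An *$\varepsilon$-solution* is a triple with $X,S\succeq0$ for which $\operatorname{Tr}(XS)$, $\|b-\mathcal A(X)\|$ and $\|C-\mathcal A^*y-S\|$ are at most $\varepsilon$. Put

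$$r_b^0=b-\zeta\mathcal A(I),\qquad R_c^0=C-\zeta I,\qquad\Gamma=\max\{n\zeta^2,\|r_b^0\|,\|R_c^0\|\}.$$

Building on [14, 22], Mansouri, Siyavash and Zangiabadi [15] showed that under (1) an infeasible interior-point method (IIPM) finds an $\varepsilon$-solution in $68n\log(\Gamma/\varepsilon)$ exact full NT steps. It is well known that an embedding, as in [18], lowers the factor $n$ to $O(\sqrt n)$. Later work reduced the arithmetic cost of path following [9, 10]. Recently, Song and Zhang [24] obtained a barrier with parameter nearly linear in $m$, and [26] reached the arithmetic exponent $13/4$ for $m$ comparable to $n$. Superlinearly convergent methods, discussed in [16], shorten the final phase once a threshold depending on the instance is passed.

These results count operations on real numbers. Polynomiality of interior-point methods for SDP in the bit model was proved by de Klerk and Vallentin [5]. There the number of digits $L$ enters twice, in the number of steps and in the length of the numbers. Even for linear optimization (LO), every bound known to us that is polynomial in the dimensions is at least quadratic in $L$; see [3, 6, 11]. Iterative refinement [7, 17] calls a solver of limited accuracy, but the precision that this solver needs depends on the instance. Algebraic methods [21] are exponential in the dimensions.

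Here we remove the second factor $L$. Let $\sigma=\min_{\|y\|=1}\|\mathcal A^*y\|$. Let $L$ be a given integer such that

$$n,\ \zeta,\ 1/\varepsilon,\ 1/\sigma\ \text{ and the moduli of all data entries are at most }2^L.\tag{2}$$

For $B$-bit integer data, $\log(1/\sigma)\le O(m(B+\log n))$, since the Gram determinant is at least one. Real data are also allowed, because the algorithm reads only their leading digits.

Under (1) and (2), Theorem 1 gives $O(\sqrt n\log(\Gamma/\varepsilon))$ steps at a precision that depends on $n$ alone, and a total bit cost that is quasi-linear in $L$. For $m=\Theta(n)$ and $m=\Theta(n^2)$ the cost per digit is $n^{3.5}$ and $m^{2.372}$, up to logarithms. These are the exponents of the *arithmetic* counts in [10] and [9]. We do not improve the dependence on the dimensions obtained in [24, 26]; the gain is in $L$.

Several ingredients are borrowed. The search direction is Darvay's [4], as used in [15]. Moving the iterate back to the identity goes back to Karmarkar [11], and storing only a scaling is done by Permenter [20]. Section 7 adapts the low-rank updates of [9, 10], with a binary schedule as in [12]. Section 6 follows the fast gcd algorithms of Lehmer [13], Knuth and Schönhage [23], whose idea was carried over to lattice reduction in [19]. Our contribution is to put path following in a form to which that idea applies: each reduction of the gap is a short linear transformation of the data, determined by their leading bits.

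We use the following notation. The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$. A number *has $\beta$ bits* if it is a multiple of $2^{-\beta}$ of modulus at most $2^\beta$. We put

$$N=n+2,\qquad M=m+1\le N^2,\qquad\omega=2.372,\qquad\ell=\lceil c_0\log_2^2N\rceil,$$

$$\mathsf T=MN^\omega+N^2M^{\omega-1},\qquad\mathsf W=N^{3.5}+MN^{2.5}+N^2M^{\omega-1}.$$

A number or matrix is *short* if its entries have $O(\ell)$ bits. Exponents hidden in $N^{O(1)}$ are absolute, and the absolute constant $c_0$ is chosen large in terms of them. The symbol $\tilde O$ hides only powers of $\log N$. Bit operations are counted on a random access machine with logarithmic cost.

## 2. Preliminaries on Matrix Computations

Two $\beta$-bit numbers can be multiplied in $O(\beta\log\beta)$ bit operations [8].

**Lemma 2.1.** Let $\sqrt d\le k\le d\le N^{O(1)}$. A product of $\beta$-bit matrices whose three dimensions are $d,d,k$, in any order, can be computed exactly in $\tilde O(d^{\omega-1/2}k^{1/2}\beta\log\beta)$ bit operations.

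**Proof.** By [25], the exponent for the shape $(d,d,d)$ is below $2.372$, and that for $(d,\sqrt d,d)$ is below $2.05<\omega-1/4$. These exponents are invariant under permuting the dimensions, and any larger exponent is attained by recursion on a fixed rational bilinear algorithm [2]. Compose the two recursions for the shapes $(d_1,d_1,d_1)$ and $(d_2^2,d_2,d_2^2)$, where $d_1=k^2/d$ and $d_2=d/k$. This takes $O(d_1^\omega d_2^{2\omega-1/2})=O(d^{\omega-1/2}k^{1/2})$ operations. The depth is $O(\log d)$, so after clearing denominators the numbers grow by $O(\log d)$ bits. □

Products of other shapes are cut into square blocks.

**Lemma 2.2.** Let $\|Z\|,\|Z^{-1}\|\le\kappa$ and $\beta\ge\log_2\kappa\ge1$. Then $Z^{-1}$ can be computed to within $2^{-\beta}$ by $O(\log(\kappa\beta))$ products of matrices with $O(\beta)$ bits.

**Proof.** Let $c\in[\kappa^2,2\kappa^2)$ be a power of two and $Y=I-Z^TZ/c$. Then $0\preceq Y\preceq(1-1/(2\kappa^4))I$ and

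$$c^{-1}\prod_{i<j}\big(I+Y^{2^i}\big)Z^T=\big(I-Y^{2^j}\big)Z^{-1}.$$

Hence $j=O(\log(\kappa\beta))$ suffices. The powers of $Y$ have spectral norm at most one, so rounding errors are amplified by at most $2^{O(j)}$. □

**Lemma 2.3.** Let $Z$ be a short symmetric matrix of order $N$. In $\tilde O(N^3)$ bit operations one can compute a short $\hat U$ and a short diagonal $\Lambda$ such that, for some orthogonal $U$,

$$\|\hat U-U\|\le2^{-\ell},\qquad\|Z-U\Lambda U^T\|\le2^{-\ell}.$$

**Proof.** We use Jacobi's method. The rotation that annihilates the largest off-diagonal entry multiplies the norm of the off-diagonal part by at most $1-1/N^2$. It changes $O(N)$ entries, which we keep in a heap. Apply each rotation to the stored matrix, and to the accumulated product, with error at most $2^{-c\ell}$. Exact rotations preserve the Frobenius norm, so these errors only add up. For a large constant $c$, $O(N^2\ell)$ rotations suffice. □

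## 3. Perturbed Problem and Scaling

By a *problem* we mean a triple $\mathcal P=(\mathbf A,\mathbf b,\mathbf C)$ of data for (P) and (D), of order $N$ with $M$ constraints. Its norm $\|\mathcal P\|$ is the Euclidean norm of all its entries, and its Gram matrix is $G(\mathcal P)=\mathbf A\mathbf A^*$. Any two feasible triples of a problem satisfy

$$\operatorname{Tr}\big((X-X')(S-S')\big)=0.\tag{3}$$

We start from a big-M problem of the usual kind [18]. Choose an integer $\rho$ with $2n(\zeta+\|C\|)\le\rho\le4n(\zeta+\|C\|)$, and let

$$\mathbf A_i=\operatorname{diag}\big(\zeta A_i,\ (r_b^0)_i,\ 0\big)\quad(i\le m),\qquad\mathbf A_M=\operatorname{diag}(\rho I-C,\ 0,\ \rho).$$

Define $\mathcal P^0=(\mathbf A,\mathbf A(I),I)$, for which $(I,0,I)$ is feasible. We have $\|\rho I-C\|\le2\sqrt n\rho$. The last and the first diagonal blocks of $\mathbf A^*\mathbf y$ therefore give

$$\|\mathbf y\|\le\big(1+(1+2\sqrt n)/\sigma\big)\|\mathbf A^*\mathbf y\|.$$

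Thus the eigenvalues of $G(\mathcal P^0)$ lie between $2^{-O(L)}$ and $2^{O(L)}$.

**Lemma 3.1.** Let $(\mathbf X,\mathbf y,\mathbf S)$ be feasible for $\mathcal P^0$, with $\gamma=\operatorname{Tr}(\mathbf{XS})$. Let $X$ and $S$ be the leading blocks of order $n$ of $\zeta\mathbf X$ and $\rho\mathbf S$, and let $y=\rho\zeta(\mathbf y_1,\dots,\mathbf y_m)$. Then $\operatorname{Tr}(\mathbf X+\mathbf S)=N+\gamma$, and each of

$$\operatorname{Tr}(XS),\quad\|b-\mathcal A(X)\|,\quad\|C-\mathcal A^*y-S\|,\quad|\operatorname{Tr}(CX)-\operatorname{Tr}(CX^*)|$$

is at most $24\Gamma^3\gamma$.

**Proof.** The first claim is (3) applied with $(I,0,I)$. Put $\nu=\mathbf X_{n+1,n+1}\ge0$ and $\nu'=\mathbf S_{NN}=1-\rho\mathbf y_M\ge0$. The constraints give

$$b-\mathcal A(X)=\nu r_b^0,\qquad C-\mathcal A^*y-S=\nu'(C-\rho I).$$

Since $\mathbf S$ is block diagonal, $\operatorname{Tr}(XS)\le\rho\zeta\gamma$. Next, let

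$$a=(r_b^0)^Ty^*=\operatorname{Tr}\big((X^*-\zeta I)(C-S^*)\big).$$

By (1), $|a|\le\zeta(\sqrt n\|C\|+n\zeta)\le\rho\zeta/2$. The matrices

$$\mathbf X^*=\operatorname{diag}\Big(X^*/\zeta,\ 0,\ 1+\operatorname{Tr}\big((I-C/\rho)(I-X^*/\zeta)\big)\Big),\qquad\mathbf S^*=\operatorname{diag}\Big(S^*/\rho,\ 1-\frac a{\rho\zeta},\ 0\Big)$$

are feasible for $\mathcal P^0$, with multiplier $(y^*/(\rho\zeta),1/\rho)$, and they have zero gap. The last diagonal entry of $\mathbf X^*$ is at least one. By (3),

$$\gamma=\operatorname{Tr}(\mathbf X\mathbf S^*)+\operatorname{Tr}(\mathbf X^*\mathbf S)\ge\frac{\operatorname{Tr}(XS^*)}{\rho\zeta}+\frac\nu2+\nu'.$$

Hence $\nu\le2\gamma$ and $\nu'\le\gamma$. Also, $\operatorname{Tr}(C(X-X^*))=\operatorname{Tr}(XS^*)-\nu a$ has modulus at most $2\rho\zeta\gamma$. The bounds now follow from $n,\zeta\le\Gamma$, $\|C\|\le2\Gamma$ and $\rho\le12\Gamma^2$. □

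A *scaling* is a tuple $g=(R,Q,u,t)$, where $R$ and $Q$ are invertible of orders $N$ and $M$, $u\in\mathbb R^M$ and $t>0$. It maps $\mathcal P$ to the problem $\mathcal P^g$ with data

$$\mathbf A^g(X)=Q\,\mathbf A(RXR^T),\qquad\mathbf b^g=tQ\mathbf b,\qquad\mathbf C^g=R^T(t\mathbf C-\mathbf A^*u)R.\tag{4}$$

The map $\mathcal P\mapsto\mathcal P^g$ is linear, and we denote its operator norm by $\|g\|$. A feasible triple $(X',y',S')$ of $\mathcal P^g$ gives the feasible triple

$$X=RX'R^T/t,\qquad y=(u+Q^Ty')/t,\qquad S=R^{-T}S'R^{-1}/t\tag{5}$$

of $\mathcal P$, with $\operatorname{Tr}(XS)=\operatorname{Tr}(X'S')/t^2$.

Substitution shows that $(\mathcal P^g)^{g'}=\mathcal P^{gg'}$, where

$$gg'=(RR',\ Q'Q,\ t'u+Q^Tu',\ tt').$$

This is ordinary multiplication of the matrices $\operatorname{diag}\left(R,\left(\begin{smallmatrix}Q^T&u\\0&t\end{smallmatrix}\right)\right)$. In particular, a product of $K$ short scalings has $O(\ell K)$ bits. By Lemma 2.1, for $\beta$-bit entries each of $\mathcal P^g$, $gg'$ and $G(\mathcal P)$ costs $\tilde O(\mathsf T\beta\log\beta)$ bit operations.

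## 4. Centering Steps

For a problem with $G=G(\mathcal P)\succ0$ we use the proximity measure

$$\delta(\mathcal P)=\|G^{-1/2}(\mathbf b-\mathbf A(I))\|+\|\mathbf C-I\|.$$

It is invariant under the scalings $(I,Q,0,1)$, and $\delta(\mathcal P^0)=0$. If $\delta(\mathcal P)<1$, then

$$\big(I+\mathbf A^*G^{-1}(\mathbf b-\mathbf A(I)),\ 0,\ \mathbf C\big)\tag{6}$$

is feasible, and both of its matrices are within $\delta(\mathcal P)$ of $I$.

**Lemma 4.1.** For every $c$ there is a $c'$ with the following property. If $\|\mathcal P\|\le N^c$, $G(\mathcal P)\succeq N^{-c}I$ and $\|\mathcal P'-\mathcal P\|\le N^{-c'}$, then

$$|\delta(\mathcal P')-\delta(\mathcal P)|\le\tfrac1{200},\qquad\|G(\mathcal P')-G(\mathcal P)\|_2\le\tfrac1{200}.$$

**Proof.** The quantities $G$, $G^{-1}$, $\|\mathbf C-I\|$ and $\|G^{-1/2}(\mathbf b-\mathbf A(I))\|^2$ change by at most $N^{O(1)}\|\mathcal P'-\mathcal P\|$, with an exponent depending on $c$. Now use $|\sqrt a-\sqrt{a'}|\le\sqrt{|a-a'|}$. □

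Let $J=2^q$ satisfy $64\sqrt N\le J<128\sqrt N$, and put $\theta=1/J$. Suppose that $H$ is an approximate inverse of $G$, in the sense that

$$\|G^{1/2}HG^{1/2}-I\|_2\le\tfrac1{10}.\tag{7}$$

A *centering step* is the scaling $g=(I+D/2,\ I,\ u,\ t)$ given by

$$t=1+\theta,\quad p=t\mathbf b-\mathbf A(I),\quad E=t\mathbf C-I,\quad u=H(p+\mathbf A(E)),\quad D=\mathbf A^*u-E.\tag{8}$$

For $H=G^{-1}$, the triple $(I+D,u,I-D)$ satisfies the equations of $(\mathbf A,t\mathbf b,t\mathbf C)$, and its two matrices sum to $2I$. This is the equation $D_X+D_S=2(I-V)$ of [15]. Thus (8) is an inexact full NT step in that direction, followed by a first-order update of the NT scaling.

**Lemma 4.2.** If $\delta(\mathcal P)\le1/16$ and (7) holds, then $\|D\|\le0.11$ and $\delta(\mathcal P^g)\le1/32$.

**Proof.** Replacing $(\mathbf A,\mathbf b,H)$ by $(G^{-1/2}\mathbf A,G^{-1/2}\mathbf b,G^{1/2}HG^{1/2})$ changes neither $D$ nor the two proximities. So we may assume that $G=I$. Then

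$$\|p\|+\|E\|\le t\,\delta(\mathcal P)+2\theta\sqrt N\le0.1.$$

With $w=p+\mathbf A(E)$ we have $\|w\|\le0.1$ and $\|u-w\|\le0.01$. Since $\mathbf A^*\mathbf A$ is an orthogonal projection, the identity

$$D=\mathbf A^*p-(E-\mathbf A^*\mathbf A(E))+\mathbf A^*(u-w)$$

gives $\|D\|\le0.11$. By (4) and (8),

$$\mathbf C^g=(I+D/2)^2(I-D)=I-\tfrac34D^2-\tfrac14D^3,\qquad\mathbf b^g-\mathbf A^g(I)=w-u-\tfrac14\mathbf A(D^2).$$

Moreover, $G(\mathcal P^g)\succeq(1-\|D\|/2)^4I$. Therefore

$$\delta(\mathcal P^g)\le\frac{0.01+0.0121/4}{0.945^2}+0.0121<\frac1{32}.\qquad\square$$

The Gram matrix is kept well conditioned by Newton–Schulz steps, which we call *balancing steps*.

**Lemma 4.3.** Let $0\prec G\preceq1.1I$, let $\hat G$ be symmetric with $\|\hat G-G\|_2\le1/100$, and put $Q=(3I-\hat G)/2$. Then

$$\min\{\tfrac34,\tfrac32\lambda_{\min}(G)\}\,I\preceq QGQ\preceq1.1I.$$

**Proof.** Let $Q_0=(3I-G)/2\succeq0.95I$. The eigenvalues of $Q_0GQ_0$ are $f(x)=x(3-x)^2/4$, where $x$ runs over those of $G$. On $(0,1.1]$ we have $\min\{25/32,25x/16\}\le f(x)\le1$. Since $\|QQ_0^{-1}-I\|_2<0.006$, passing from $Q_0$ to $Q$ multiplies these bounds by factors between $0.994^2$ and $1.006^2$. □

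## 5. A Main Iteration of the Algorithm

We call $\mathcal P$ *normalized* if $\delta(\mathcal P)\le1/20$ and $\frac23I\preceq G(\mathcal P)\preceq\frac32I$. Such a problem has norm $O(N)$.

A main iteration receives a short problem $\hat{\mathcal P}$ within $2^{-\ell}$ of a normalized problem $\mathcal P$. It has no other access to $\mathcal P$. By Lemma 4.1,

$$\delta(\hat{\mathcal P})\le\tfrac1{16},\qquad\tfrac12I\preceq G(\hat{\mathcal P})\preceq2I.$$

Starting from $g_0=(I,I,0,1)$, it proceeds as follows.

1. For $k=0,\dots,J-1$, compute a centering step $g'$ for $\hat{\mathcal P}^{g_k}$, using a short matrix $H_k$ that satisfies (7). Round the entries of $g_kg'$ to multiples of $2^{-\ell}$, obtaining $g_{k+1}=(R_{k+1},I,u_{k+1},t_{k+1})$.
2. Multiply the constraints of $\hat{\mathcal P}^{g_J}$ by a power of two of size $N^{-O(1)}$, so that the Gram matrix is at most $I$. Apply $O(\log N)$ balancing steps, rounding each $\hat G$ to $O(\log N)$ bits. Let $Q$ be the product of these factors.
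3. Return $g=(R_J,Q,u_J,t_J)$.

The matrix $H_k$ is constructed from $g_0,\dots,g_k$ in Section 7. The next lemma explains why short numbers suffice.

**Lemma 5.1.** Let $g=(R,I,u,t)$ satisfy $1\le t\le3$ and $\delta(\hat{\mathcal P}^g)\le1/16$. Then $\|R\|^2$, $\|R^{-1}\|^2$ and $\|u\|$ are $O(N)$. Consequently, $\|\hat{\mathcal P}^g\|\le N^{O(1)}$ and $G(\hat{\mathcal P}^g)\succeq N^{-O(1)}I$.

**Proof.** Let $(X_0,0,S_0)$ and $(X',0,S')$ be the triples (6) of $\hat{\mathcal P}$ and $\hat{\mathcal P}^g$. Let $(X,y,S)$ be the image of the second under (5). By (3),

$$\Big(\frac{15}{16}\Big)^2\frac{\|R\|^2+\|R^{-1}\|^2}{t}\le\operatorname{Tr}(XS_0)+\operatorname{Tr}(X_0S)=\operatorname{Tr}(X_0S_0)+\frac{\operatorname{Tr}(X'S')}{t^2}\le3N.$$

The bound on $u$ follows from $\hat{\mathbf A}^*u=t(\hat{\mathbf C}-S)$ and $G(\hat{\mathcal P})\succeq I/2$. The last claims follow from (4). □

**Lemma 5.2.** A main iteration returns a short scaling $g=(R,Q,u,t)$ such that $2\le t\le3$, $\|g\|\le2^\ell$, and $\mathcal P^g$ is normalized.

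**Proof.** The numbers $t_k$ differ from $(1+\theta)^k$ by $O(J2^{-\ell})$. So they lie in $[1,3]$, and $t_J\ge2$.

Suppose that $\delta(\hat{\mathcal P}^{g_k})\le1/16$. By Lemma 4.2, $\delta(\hat{\mathcal P}^{g_kg'})\le1/32$, and hence Lemma 5.1 applies to $g_kg'$. Rounding therefore keeps $R$ invertible and changes the scaled problem by at most $N^{O(1)}2^{-\ell}$. Lemma 4.1 gives $\delta(\hat{\mathcal P}^{g_{k+1}})\le1/25$. By induction this holds at every step.

By Lemmas 5.1 and 4.3, Step 2 yields $\frac34I\preceq G(\hat{\mathcal P}^g)\preceq1.1I$, and it leaves $\delta$ unchanged. The matrix $Q$ has $O(\log^2N)$ bits. Since $QG(\hat{\mathcal P}^{g_J})Q^T\preceq1.1I$, we have $\|Q\|\le N^{O(1)}$. Thus $\|g\|\le N^{O(1)}$ and

$$\|\mathcal P^g-\hat{\mathcal P}^g\|\le N^{O(1)}2^{-\ell}.$$

One more application of Lemma 4.1 completes the proof. □

## 6. A Primal-Dual IIPM in Finite Precision

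Updating the full data after each of $K$ main iterations would cost a multiple of $K^2$. We avoid this with the recursion of Figure 1, in which $K$ is a power of two and STEP denotes either a main iteration or a balancing step.

---

**procedure** ADVANCE$(\tilde{\mathcal P},K)$

**begin**

  $\hat{\mathcal P}:=\tilde{\mathcal P}$ with its entries rounded to multiples of $2^{-3\ell K}$;

  **if** $K=1$ **then return** STEP$(\hat{\mathcal P})$;

  $g':=$ ADVANCE$(\hat{\mathcal P},K/2)$;

  $g'':=$ ADVANCE$(\hat{\mathcal P}^{g'},K/2)$;

  **return** $g'g''$;

**end**

---

**Figure 1.** Path following with recursively chosen precision

The problem $\hat{\mathcal P}^{g'}$ and the product $g'g''$ are computed exactly.

**Lemma 6.1.** Let $\mathcal N_0,\dots,\mathcal N_K$ be sets of problems of norm at most $2^\ell$. Suppose that, whenever $i<K$ and STEP receives a short problem within $2^{-\ell}$ of some $\mathcal P\in\mathcal N_i$, it returns a short $g$ with $\|g\|\le2^\ell$ and $\mathcal P^g\in\mathcal N_{i+1}$.

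If $\mathcal P\in\mathcal N_0$ and $\|\tilde{\mathcal P}-\mathcal P\|\le\frac122^{-2\ell K}$, then ADVANCE$(\tilde{\mathcal P},K)$ returns a scaling $g$ with $\mathcal P^g\in\mathcal N_K$, $\|g\|\le2^{\ell K}$ and $O(\ell K)$ bits. Apart from reading $\tilde{\mathcal P}$ and making $K$ calls of STEP, it takes $\tilde O(\mathsf TK\log^2(2K))$ bit operations.

**Proof.** We use induction on $K$. After rounding, $\hat{\mathcal P}$ has $O(\ell K)$ bits and $\|\hat{\mathcal P}-\mathcal P\|\le2^{-2\ell K}$. This settles the case $K=1$.

For $K>1$, the induction hypothesis applies to the first call. It gives $\mathcal P^{g'}\in\mathcal N_{K/2}$ and $\|g'\|\le2^{\ell K/2}$. By linearity,

$$\|\hat{\mathcal P}^{g'}-\mathcal P^{g'}\|\le2^{\ell K/2-2\ell K}\le\tfrac122^{-2\ell(K/2)}.$$

So the hypothesis also applies to the second call, with the problem $\mathcal P^{g'}$ and the sets $\mathcal N_{K/2},\dots,\mathcal N_K$. Hence $\mathcal P^{g'g''}\in\mathcal N_K$ and $\|g'g''\|\le2^{\ell K}$.

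A call of length $k$ applies one scaling and forms one product, on numbers of $O(\ell k)$ bits. This costs $\tilde O(\mathsf Tk\log(2k))$. There are $K/k$ such calls for each power of two $k\le K$, and summation gives the bound. □

## 7. An Upper Bound for the Cost of a Main Iteration

We now construct the matrices $H_k$. Put $W_k=R_kR_k^T$, and for $V\succ0$ let

$$G[V]_{ij}=\operatorname{Tr}(\hat{\mathbf A}_iV\hat{\mathbf A}_jV).$$

Then $G(\hat{\mathcal P}^{g_k})=G[W_k]$. Moreover, $aW\preceq V\preceq a'W$ with $a>0$ implies $a^2G[W]\preceq G[V]\preceq a'^2G[W]$.

For $0<k<J$, let $2^{j(k)}$ be the largest power of two dividing $k$, and put $k^-=k-2^{j(k)}$. Let $h(k)\le q$ be the number of ones in the binary expansion of $k$, and put $\eta=1/(200q)$.

### 7.1. Low-Rank Changes of the Scaling

**Lemma 7.1.** There are short symmetric matrices $V_k$, with $V_0=I$, such that

$$\|R_k^{-1}V_kR_k^{-T}-I\|_2\le5h(k)\eta\le\tfrac1{40}\tag{9}$$

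and $V_k=V_{k^-}+F_1F_2^T$. Here $F_1,F_2$ are short, have norm $N^{O(1)}$, and have $r\le\min\{N,4^{j(k)}/\eta^2\}$ columns. They can be computed in $\tilde O(N^3)$ bit operations.

**Proof.** The function $d(W,W')=\|\log(W^{-1/2}W'W^{-1/2})\|$ is a metric on positive definite matrices [1, Chapter 6]. We have $R_i^{-1}R_{i+1}=I+D/2$ up to an error $N^{O(1)}2^{-\ell}$, with $\|D\|\le0.11$. Hence $d(W_i,W_{i+1})\le1$ and $d(W_{k^-},W_k)\le2^{j(k)}$. It follows that at most $4^{j(k)}/\eta^2$ eigenvalues of $Y=R_k^{-1}W_{k^-}R_k^{-T}$ lie outside $[e^{-\eta},e^\eta]$.

Let $Z=R_k^{-1}V_{k^-}R_k^{-T}-I$ and $a=5(h(k)-1)\eta$. By (9) for $k^-$,

$$(1-a)Y\preceq I+Z\preceq(1+a)Y.$$

By monotonicity of eigenvalues, at most $4^{j(k)}/\eta^2$ eigenvalues of $Z$ exceed $a+2\eta$ in modulus.

Lemmas 2.2, 2.3 and 5.1 give an eigendecomposition $(\hat U,\Lambda)$ of $Z$ with error $N^{O(1)}2^{-\ell}$. Let $\Lambda_1$ consist of the computed eigenvalues of modulus above $a+3\eta$, and let $\hat U_1$ consist of the corresponding columns. Their number $r$ obeys the stated bound, and

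$$\|Z-\hat U_1\Lambda_1\hat U_1^T\|_2\le a+5\eta.$$

Taking $F_1=R_k\hat U_1$ and $F_2=-F_1\Lambda_1$ proves (9). Finally, $V_k$ is the sum of $I$ and at most $q$ such products, so it is short. □

### 7.2. Updating the Inverse

**Lemma 7.2.** Short matrices $H_k$ satisfying (7) can be maintained so that a main iteration costs $\tilde O(\mathsf W)$ bit operations and uses only short numbers.

**Proof.** We keep $G_k=G[V_k]$ exactly, together with an approximation $H_k$ of its inverse. By (9) and Lemma 5.1, both $G_k$ and $G_k^{-1}$ have norm $N^{O(1)}$. The initial pair costs $\tilde O(\mathsf T)$ by Lemma 2.2.

For $k>0$, invariance of the trace under transposition gives

$$(G_k-G_{k^-})_{ij}=\operatorname{Tr}\big(\hat{\mathbf A}_iF_1F_2^T\hat{\mathbf A}_j(V_k+V_{k^-})\big).$$

Thus $G_k=G_{k^-}+\Phi\Psi^T$, where the $i$th rows of the $M\times Nr$ matrices $\Phi$ and $\Psi$ list the entries of $(V_k+V_{k^-})\hat{\mathbf A}_iF_1$ and $\hat{\mathbf A}_iF_2$. Forming them costs $\tilde O(MN^2r^{\omega-2})$. If $r=0$ there is nothing to update. Otherwise we distinguish two cases.

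If $Nr\ge M$, we form $G_k$ and invert it by Lemma 2.2. This costs $\tilde O(NrM^{\omega-1})$.

If $Nr<M$, we form $G_k$ and evaluate Woodbury's formula

$$H-H\Phi\,(I+\Psi^TH\Phi)^{-1}\Psi^TH$$

at $H=H_{k^-}$, inverting by Lemma 2.2 and rounding the result to multiples of $2^{-\ell}$. Since $\sqrt M\le Nr<M$, Lemma 2.1 bounds the cost by $\tilde O(M^{\omega-1/2}(Nr)^{1/2})$. At $H=G_{k^-}^{-1}$, the formula gives $G_k^{-1}$, and the inner inverse equals $I-\Psi^TG_k^{-1}\Phi$. All factors therefore have norm $N^{O(1)}$. So, for an absolute constant $c$,

$$\|H_k-G_k^{-1}\|\le N^c\big(\|H_{k^-}-G_{k^-}^{-1}\|+2^{-\ell}\big)$$

whenever the right side is below one.

The chain $k,k^-,(k^-)^-,\dots$ reaches zero after at most $q=O(\log N)$ links. Hence the error of every $H_k$ is at most $(2N^c)^{q+1}2^{-\ell}$. The choice of $c_0$ makes this smaller than any prescribed negative power of $N$. By (9),

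$$0.95I\preceq G[W_k]^{1/2}G_k^{-1}G[W_k]^{1/2}\preceq1.06I,$$

and (7) follows.

Since $r\le N$ and $M\le N^2$, in both cases the update costs

$$\tilde O\big(N^3+(MN^2+M^{\omega-1}N^{3/2})\sqrt r\,\big).$$

At most $J/2^j$ indices have $j(k)=j$, and for these $\sqrt r\le2^j/\eta$. Summing over $j<q$ gives $\tilde O(\mathsf W)$.

Given $H_k$, the step (8) needs a constant number of applications of $\hat{\mathbf A}$, $\hat{\mathbf A}^*$, $H_k$ and the congruences by $R_k$ and $R_k^T$. The scaled constraint matrices are not formed. So each of the $J$ steps costs $\tilde O(MN^2+N^3)$. Finally, Step 2 of the main iteration costs $\tilde O(\mathsf T)$, and $\mathsf T\le\mathsf W$. □

## 8. Iteration and Bit Complexity Bounds

The complete algorithm has three phases. It reads $O(\ell L)$ bits of each data entry, which determine $\mathcal P^0$ to within $2^{-c\ell L}$ for any fixed $c$. All scalings below have norm $2^{O(\ell L)}$, so each scaled problem is also available to any such accuracy.

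**Balancing.** Multiply the constraints of $\mathcal P^0$ by a power of two of size $2^{-O(L)}$, so that $\lambda I\preceq G\preceq I$ with $\lambda=2^{-O(L)}$. Let $\mathcal N_i$ be the set of problems with $\delta=0$ and

$$\min\{\tfrac34,(\tfrac32)^i\lambda\}\,I\preceq G\preceq1.1I.$$

Let STEP be the balancing step in which $\hat G$ is the Gram matrix of its input. By Lemma 4.3, the hypothesis of Lemma 6.1 holds. After $O(L)$ steps the problem is normalized. The cost is $\tilde O(\mathsf TL\log^2L)$.

**Path following.** Choose a power of two $K=O(\log(\Gamma/\varepsilon))=O(L)$ with $4^K\ge288\Gamma^4/\varepsilon$. Let STEP be a main iteration, and let every $\mathcal N_i$ be the set of normalized problems. By Lemma 5.2, the hypothesis of Lemma 6.1 holds again.

The product of all scalings so far is a scaling $g=(R,Q,u,t)$ with $O(\ell L)$ bits, such that $t\ge2^K$ and $(\mathcal P^0)^g$ is normalized. This phase takes $JK$ centering steps. By Lemmas 6.1 and 7.2, it costs $\tilde O(\mathsf WK+\mathsf TK\log^2(2K))$.

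**Recovery.** Let $(X',0,S')$ be the triple (6) of $(\mathcal P^0)^g$. By (5), the triple

$$\mathbf X=RX'R^T/t,\qquad\mathbf y=u/t,\qquad\mathbf S=I-\mathbf A^*\mathbf y$$

is feasible for $\mathcal P^0$, with gap $\gamma\le2N/4^K\le6\Gamma/4^K$. For the corresponding $(X,y,S)$, the four errors in Lemma 3.1 are at most $144\Gamma^4/4^K\le\varepsilon/2$. That lemma also gives $\|X\|,\|S\|\le2^{O(L)}$.

The Gram matrix in (6) has its eigenvalues in $[2/3,3/2]$. By Lemma 2.2, $O(\log(NL))$ matrix products with $O(\ell L)$ bits therefore determine $(X,y,S)$ to within $2^{-cL}$, for any fixed $c$. We compute such an approximation, with symmetric matrices, and add $2^{-cL}I$ to both matrices to keep them positive semidefinite. For large $c$ this increases each of the four errors by at most $\varepsilon/2$. The cost is $\tilde O(\mathsf TL\log^2L)$.

Adding the costs of the three phases, we obtain the main result.

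**Theorem 1.** Suppose that the $A_i$ are linearly independent, that (1) holds for a given $\zeta\ge1$, that $0<\varepsilon\le1/2$, and that a given $L$ satisfies (2). Then the algorithm finds, deterministically, a dyadic $\varepsilon$-solution of (P) and (D) with $|\operatorname{Tr}(CX)-\operatorname{Tr}(CX^*)|\le\varepsilon$. It takes

$$O\left(\sqrt n\,\log\frac{\max\{n\zeta^2,\|r_b^0\|,\|R_c^0\|\}}{\varepsilon}\right)$$

inexact full NT steps, each on numbers of $O(\log^2(n+2))$ bits. The total number of bit operations is

$$\tilde O(\mathsf WL+\mathsf TL\log^2L)\le\tilde O\big((n^{3.5}+mn^{2.5}+m^{1.372}n^2)\,L\log^2L\big).$$

No algorithm that writes such a solution in binary, or as quotients of binary integers, can be sublinear in $L$. Indeed, the problem $\min\{2X_{11}+X_{22}:X_{12}=1,\ X\succeq0\}$ has value $\sqrt8$. Every rational number within $\varepsilon$ of this value has denominator $\Omega(\varepsilon^{-1/2})$.

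For LO, the result extends to exact solutions and needs no solvability assumption.

**Corollary 8.1.** Consider $\min\{c^Tx:Ax=b,\ x\ge0\}$, where $A$ has at most $n$ rows and columns and the data are integers of modulus at most $2^B$, with $n,B\ge2$. In $n^{O(1)}B\log^2B$ bit operations one can find an exact optimal solution, or decide that the problem is infeasible or unbounded.

**Proof.** To test feasibility, consider

$$\min\Big\{\sum_i(v_i+w_i):\ Ax+v-w=b,\ x,v,w\ge0\Big\}$$

as an SDP with diagonal data. Its constraint map has $\sigma\ge1$. By Cramer's rule, for some $L=O(n(B+\log n))$ it satisfies (1) with $\zeta=2^L$, and its value is either zero or at least $2^{2-L}$. Theorem 1 with $\varepsilon=2^{-L}$ distinguishes these cases.

If the system is feasible, delete its columns one at a time whenever feasibility is preserved. The remaining columns are linearly independent. Fraction-free elimination then gives a solution, using $n^{O(1)}$ multiplications and exact divisions of $O(L)$-bit integers.

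Apply this procedure to the primal constraints. Then apply it to the system consisting of primal feasibility, dual feasibility and zero gap, written in standard form. If the first system is feasible and the second is not, the problem is unbounded. □

## 9. Concluding Remarks

Under the solvability assumption of [15], we have obtained an algorithm whose Newton steps need only $O(\log^2n)$ bits and whose total bit complexity is quasi-linear in the number of digits $L$. All arithmetic on long numbers contributes just $\tilde O(\mathsf TL\log^2L)$, and Lemma 6.1 uses a main iteration only through the conclusion of Lemma 5.2. Any faster finite-precision routine with that conclusion would therefore lower the term $\mathsf WL$ directly.

Two questions remain. The first is whether the methods of [24, 26] can supply such a routine. The second is whether quasi-linear bit complexity holds for nonhomogeneous cones, where the scalings (4) have no counterpart.
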